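# Worst-Case Probability Inequalities for the Sum When Sampling Without Replacement Under a Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Upper bounds are obtained for the probability that the maximum of the sample means, in sampling without replacement, exceeds the population mean by a given amount. Only bounds on the variance and the range of the population are assumed. The inequalities hold for all deviations below an explicit limit, above which the probability is zero. Their exponent is in closed form and is optimal in the large-deviation limit, and they contain the polynomial factor that exponential bounds omit. Under an integrality condition they give the worst-case probability up to an absolute constant. For a single sample size and moderate deviations they give it asymptotically, with the exact constant. The largest possible moment generating function is also determined. The results strengthen the inequality of Becnel, Riggs and Young (2013) and answer a question of Serfling (1974).

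**Keywords:** probability bounds, sampling without replacement, Bennett's inequality, missing factor

## 1. Introduction

Serfling (1974) bounded the tail of a sum sampled without replacement in terms of the range of the population, and he asked for a sharper bound in terms of its variance. Becnel, Riggs and Young (2013) gave such a bound for equispaced values, under a condition on every conditional variance. We remove these conditions and determine how large the tail can be when the variance is bounded.

Let $x_1,\dots,x_N$ be a population of real numbers with

$$a\le x_i\le b,\qquad \frac1N\sum_{i=1}^N x_i=\mu,\qquad \frac1N\sum_{i=1}^N(x_i-\mu)^2\le\sigma^2 . \tag{1.1}$$

Let $S_k$ be the sum of the first $k$ draws made without replacement. Fix $1\le n\le N-1$ and put $p=n/N$, $q=1-p$ and $g_n=(n-1)/N$. For $\varepsilon>0$ we study

$$P_n(\varepsilon)=P[S_n-n\mu\ge n\varepsilon]\qquad\text{and}\qquad R_n(\varepsilon)=P\Big[\max_{n\le k\le N}\frac{S_k-k\mu}{k}\ge\varepsilon\Big]. \tag{1.2}$$

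Clearly $P_n(\varepsilon)\le R_n(\varepsilon)$. Serfling's inequality is

$$P_n(\varepsilon)\le\exp\Big[\frac{-2n\varepsilon^2}{(1-g_n)(b-a)^2}\Big]. \tag{1.3}$$

The main theorem of Becnel et al. (2013) can be written as

$$R_n(\varepsilon)\le\exp\Big[-\int_0^{n\varepsilon}\frac{n\varepsilon-x}{n(1-g_n)\sigma_J^2+(b-a)x}\,dx\Big],\qquad \sigma_J^2=\frac{J+1}{J-1}\,\frac{(b-a)^2}{12}. \tag{1.4}$$

It assumes that the population lies on $J$ equispaced points from $a$ to $b$, and that each draw has variance at most $\sigma_J^2$ given the preceding draws.

Bernstein-type inequalities for general populations are due to Goldstein and Işlak (2014), Bardenet and Maillard (2015), and Barber (2024). Greene and Wellner (2017) proved a Bennett inequality, and bounds with a polynomial factor, for the hypergeometric distribution. Their passage to general populations uses the convex order of Kemperman (1973), which does not preserve the variance. Hu, Robinson and Wang (2007) and Shekhar and Ramdas (2026) give large-deviation results that depend on further features of the population. Lee and Kim (2026) showed that, for fixed mean and variance and with no bound on the range, a two-valued population maximizes the moment generating function.

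For independent summands more is known. Bennett (1962) and Hoeffding (1963) found the optimal exponent. The factor missing from exponential bounds was supplied, in various settings, by Talagrand (1995), Bentkus (2004) and Pinelis (2012). To our knowledge, neither the optimal exponent nor this factor was known for the class (1.1).

We attach to the parameters an explicit $2\times2$ table with total $N$. Let $\Lambda/N$ be its mutual information, $\omega$ its odds ratio and $\rho$ its correlation. Put $z=\varepsilon\sqrt n/(\sigma\sqrt q)$ and $\chi=\sqrt{\omega(1-\rho^2)}/z$. For all $\varepsilon$ below the limit $\varepsilon_{\max}$ of Section 2 we prove

$$R_n(\varepsilon)\le\frac{4\,e^{-\Lambda}}{3\sqrt{1-\rho^2}}\qquad\text{and}\qquad P_n(\varepsilon)\le\big(1+C\min\{1,\sqrt\chi\}\big)\frac{\sqrt\omega\,e^{-\Lambda}}{\sqrt{2\pi}\,z}, \tag{1.5}$$

where $C$ is an absolute constant. The second bound, multiplied by $e$, also holds for $R_n(\varepsilon)$.

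When the table has integer entries, the smaller of the two bounds is attained up to an absolute constant. When $\chi\to0$, and either the entries are integers or $\omega\to1$, the bound on $P_n(\varepsilon)$ is attained asymptotically. We do not compute $C$, and for $R_n(\varepsilon)$ we determine the asymptotic constant only within the factor $e$.

The proof begins in a familiar way, by conditioning independent Bernoulli variables on their sum (Hájek, 1960) and tilting them (see, for example, Bertail & Clémençon, 2016). The new step is Lemma 2.7. It shows that a population with a slowly decaying characteristic function must lose a corresponding amount in the exponent, and this makes the Fourier estimates uniform over (1.1).

Section 2 defines the table, Section 2.1 proves the supporting inequalities, and Section 2.2 contains the main result. Section 3 returns to the example on heights treated by Becnel et al. (2013). The standard results that we quote are stated in the Appendix.

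## 2. The Set $\mathcal P_{a,b,\mu,\sigma}$

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We write $A\lesssim A'$ for $A\le CA'$, and $f[s_0,\dots,s_j]$ for a divided difference. The symbol $\sum_\pm$ denotes a sum over the two signs.

**Definition 2.1** Let $-\infty\le a<\mu<b\le\infty$, and let $0<\sigma<\infty$ satisfy $\sigma^2\le(b-\mu)(\mu-a)$. The set $\mathcal P=\mathcal P_{a,b,\mu,\sigma}$ consists of all populations of size $N$ that satisfy (1.1). We put

$$\varepsilon_{\max}=\min\big\{b-\mu,\ q(\mu-a)/p,\ \sigma\sqrt{q/p}\big\}.$$

*Remark 2.2* The condition on $\sigma$ loses nothing, since a population in $[a,b]$ with mean $\mu$ has variance at most $(b-\mu)(\mu-a)$. Also, $R_n(\varepsilon)=0$ for $\varepsilon>\varepsilon_{\max}$. Indeed, if $k<N$ members have mean $\mu+y$, then $y\le b-\mu$, $ky\le(N-k)(\mu-a)$ and $ky^2\le(N-k)\sigma^2$. From now on we assume $0<\varepsilon<\varepsilon_{\max}$.

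**Definition 2.3** Let $\beta_*$ be the positive root of

$$\beta^2-\frac{(q-p)\sigma^2}{p\varepsilon}\,\beta-\sigma^2=0,$$

and let $\beta$ be the point of $[\sigma^2/(\mu-a),\,b-\mu]$ nearest to $\beta_*$. Put

$$\beta_+=\beta,\quad \beta_-=-\frac{\sigma^2}{\beta},\quad N_+=\frac{N\sigma^2}{\sigma^2+\beta^2},\quad N_-=N-N_+,\quad r_\pm=p\Big(1+\frac{\varepsilon\beta_\pm}{\sigma^2}\Big).$$

The *extremal table* has the four entries $N_\pm r_\pm$ and $N_\pm(1-r_\pm)$. Define

$$\Lambda=\sum_\pm N_\pm\Big[r_\pm\ln\frac{r_\pm}{p}+(1-r_\pm)\ln\frac{1-r_\pm}{q}\Big],\qquad \omega=\frac{r_+(1-r_-)}{r_-(1-r_+)},$$

$$\rho=\frac\varepsilon\sigma\sqrt{\frac pq},\qquad z=\rho\sqrt N,\qquad \chi=\frac{\sqrt{\omega(1-\rho^2)}}{z},\qquad B=\frac{\sqrt\omega\,e^{-\Lambda}}{\sqrt{2\pi}\,z}.$$

The table describes $N_\pm$ members of value $\mu+\beta_\pm$, of which the fractions $r_\pm$ are sampled. Its entries need not be integers. In the proofs we also use

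$$\ell=\ln\omega,\quad \ell_1=1-e^{-\ell},\quad V_\pm=N_\pm r_\pm(1-r_\pm),\quad V_0=V_++V_-,\quad V=V_+V_-/V_0 .$$

**Lemma 2.4** *We have $0<r_-<r_+<1$. If $r_-+r_+<1$ then $\mu+\beta_+=b$, and if $r_-+r_+>1$ then $\mu+\beta_-=a$. Moreover,*

$$\sum_\pm N_\pm\beta_\pm=0,\quad \sum_\pm N_\pm\beta_\pm^2=N\sigma^2,\quad \sum_\pm N_\pm r_\pm=n,\quad \sum_\pm N_\pm r_\pm\beta_\pm=n\varepsilon, \tag{2.1}$$

$$V_0=Npq(1-\rho^2),\qquad \ell_1^2V=\chi^{-2},\qquad B=\frac{e^{-\Lambda}\sqrt{2\pi Npq}}{2\pi\ell_1\sqrt{V_+V_-}} . \tag{2.2}$$

*Proof.* As functions of $\beta>0$, both $r_-=p(1-\varepsilon/\beta)$ and $r_+$ are increasing. Both lie in $(0,1)$ exactly when $\varepsilon<\beta<q\sigma^2/(p\varepsilon)$, and this interval is nonempty because $\rho<1$. The sum $r_-+r_+$ is less than 1 at its left end and greater than 1 at its right end. The sum equals 1 at $\beta_*$, so $\beta_*$ lies in the interval.

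If $\beta<\beta_*$, then $\beta=b-\mu>\varepsilon$. If $\beta>\beta_*$, then $\beta=\sigma^2/(\mu-a)<q\sigma^2/(p\varepsilon)$. This proves the first two assertions.

The identities (2.1) follow by substitution. They give

$$\frac{N_+N_-}{N}(r_+-r_-)^2=\sum_\pm N_\pm(r_\pm-p)^2=Npq\rho^2,$$

and hence the formula for $V_0$. Since $\ell_1=(r_+-r_-)/(r_+(1-r_-))$, we also get $\ell_1^2V_+V_-=Npq\,z^2/\omega$. The rest of (2.2) follows. □

*Remark 2.5* If $\beta=\beta_*$, as happens when $a=-\infty$ and $b=\infty$, then $r_+=1-r_-$ and the range plays no role. If $b$ is finite and $N\to\infty$ with the other parameters fixed, then eventually $\beta=b-\mu$, and $\Lambda$ tends to the exponent in Theorem 3 of Hoeffding (1963).

### 2.1 Probability Inequalities for $\mathcal P_{a,b,\mu,\sigma}$

Fix a population in $\mathcal P$ and put

$$u_\pm=\ln\frac{r_\pm}{1-r_\pm},\qquad \lambda=\frac{\ell}{\beta_+-\beta_-},\qquad u_i=u_-+\lambda(x_i-\mu-\beta_-).$$

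Note that $u_+-u_-=\ell$. For a function $f$ let

$$\mathcal D(f)=\sum_\pm N_\pm f(u_\pm)-\sum_{i=1}^Nf(u_i).$$

By Lemma 2.4, these points have two properties.

* The functional $\mathcal D$ vanishes on affine functions, and $m:=\mathcal D(u^2)\ge0$.
* If $u_-+u_+<0$ then every $u_i\le u_+$, and if $u_-+u_+>0$ then every $u_i\ge u_-$.

Let $\varphi(u)=\ln(1+e^u)$, $v(u)=\varphi''(u)=1/(4\cosh^2(u/2))$ and $D=\mathcal D(\varphi)$.

The next two lemmas use only the two properties above. The reflection $u\mapsto-u$, with the labels $\pm$ interchanged, preserves these properties. It also preserves $D$, because $\varphi(-u)=\varphi(u)-u$. In both proofs we may therefore assume

$$u_-=-L<u_+\le L,\qquad L>0. \tag{2.3}$$

The first lemma uses a quadratic majorant, as in Bennett (1962) and Hoeffding (1963). For $f=\varphi$ and $u_+=L$ the majorant is that of Kearns and Saul (1998).

**Lemma 2.6** *Let $f\in C^3(\mathbb R)$, and let $f''$ be even, nonnegative, and nonincreasing on $[0,\infty)$. Then $\mathcal D(f)\ge0$. In particular,*

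$$D\ge0\qquad\text{and}\qquad D+\sum_{i=1}^Nv(u_i)\ge V_0. \tag{2.4}$$

*Proof.* Let $k(s)=f[-L,-L,s]\ge0$. Then

$$k'(s)=\int_0^1t(1-t)f'''(-L+t(s+L))\,dt,$$

which is nonnegative for $s\le0$. For $0<s\le L$ it is a positive multiple of $\int_{-L}^s(u+L)(s-u)f'''(u)\,du$. For $0<u\le s$ the weight at $-u$ exceeds the weight at $u$ by $2u(L-s)\ge0$, and $f'''$ is odd. Hence $k'\ge0$ on $(-\infty,L]$.

Define

$$\Delta(u)=(u+L)^2\,[k(u_+)-k(u)].$$

This function vanishes at $u_\pm$ and is nonnegative on $(-\infty,u_+]$. Also, $f+\Delta$ is a polynomial of degree at most two whose coefficient of $u^2$ is $k(u_+)$. If $u_+=L$, then $\Delta(u)-\Delta(-u)$ is affine and vanishes at $\pm L$, so $\Delta$ is even. In all cases $\Delta(u_i)\ge0$ for every $i$, and

$$\mathcal D(f)=k(u_+)\,m+\sum_{i=1}^N\Delta(u_i)\ge0. \tag{2.5}$$

To obtain (2.4), take $f=\varphi$ and $f=\varphi-v$, noting that $(\varphi-v)''=6v^2$. □

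**Lemma 2.7** *Let $G\in C^2(\mathbb R)$ satisfy*

$$\max\{|G(u)|,|G'(u)|,|G''(u)|\}\le\kappa\,e^{-|u|/2}\big(1+\operatorname{dist}(u,[u_-,u_+])\big)$$

*for all real $u$. Then*

$$\sum_\pm N_\pm G(u_\pm)^2\le(2+C\kappa^2)\Big[D+\frac12\sum_{i=1}^NG(u_i)^2\Big].$$

*Proof.* Let $k$ and $\Delta$ be as in the preceding proof, with $f=\varphi$. Let $h$ be the affine function that agrees with $G$ at $u_\pm$. We first show that

$$(G(u)-h(u))^2\lesssim\kappa^2\Delta(u)\qquad\text{for }u\le u_+. \tag{2.6}$$

For this we may take $\kappa=1$. With $\gamma(s)=G[-L,s]$ we have $G(u)-h(u)=(u+L)[\gamma(u)-\gamma(u_+)]$. It therefore suffices to prove

$$\Big(\int_I|\gamma'|\Big)^2\lesssim\int_Ik'\qquad\text{for every bounded interval }I\subset(-\infty,u_+]. \tag{2.7}$$

Write $w=|s+L|$.

*Step 1: an upper bound for $\gamma'$.* We have

$$\gamma'(s)=\int_0^1t\,G''(-L+t(s+L))\,dt=\frac{G'(s)}{s+L}-\frac{G(s)-G(-L)}{(s+L)^2}.$$

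Use the first expression when $w\le1$ and the second when $w>1$. For $s\le u_+$ this gives

$$|\gamma'(s)|\lesssim\Gamma(s):=\begin{cases}e^{-L/2}(4+w)^{-2},&s<-L,\\ e^{-|s|/2}(4+w)^{-1},&|s|\le L.\end{cases}$$

*Step 2: a lower bound for $k'$.* Let $s\le L$ and $s\ne-L$. The interval between $-L$ and $s$ has half-length $y_1=w/2$ and midpoint $-M$, where $M=(L-s)/2$. Put

$$T(y)=\varphi'(-M+y)+\varphi'(-M-y)=1-\frac{\sinh M}{\cosh M+\cosh y}.$$

Since $k'(s)=\varphi[-L,-L,s,s]$, an integration by parts yields

$$k'(s)=\frac1{w^2}\Big[T(y_1)-\frac1{y_1}\int_0^{y_1}T\Big]=\frac1{4y_1^3}\int_0^{y_1}\frac{y\sinh M\sinh y}{(\cosh M+\cosh y)^2}\,dy.$$

Restrict the integral to $[0,y_0]$, where $y_0=\min\{y_1,M+1\}$. There the denominator is $\lesssim e^{2M}$. Moreover, $\sinh M\gtrsim\min\{1,M\}e^M$ and $\int_0^{y_0}y\sinh y\,dy\gtrsim y_0^3e^{y_0}(1+y_0)^{-2}$. Thus

$$k'(s)\gtrsim\min\{1,M\}\,\frac{e^{y_0-M}y_0^3}{y_1^3(1+y_0)^2}.$$

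Now $y_1-M=\max\{s,-L\}$. If $s\le1$, then $y_0=y_1$ and the last fraction equals $e^{\max\{s,-L\}}(1+y_1)^{-2}$. If $s>1$, then $y_0=M+1$ and $y_1=M+s\le sy_0$, so the fraction is $\gtrsim1/(sy_1^2)\ge e^{-s}/y_1^2$. In both cases

$$k'(s)\gtrsim\min\{1,L-s\}\,e^{-\min\{|s|,L\}}(4+w)^{-2}.$$

*Step 3: proof of (2.7).* Cut $I$ at $-L$, $0$ and $L-1$. There are at most four pieces, so it is enough to treat each piece, again called $I$.

(a) Suppose $I\subset[L-1,L]$. With $\Gamma_0=e^{-L/2}/(4+2L)$ we have $\Gamma\lesssim\Gamma_0$ and $k'(s)\gtrsim(L-s)\Gamma_0^2$ on $I$. Then (2.7) follows from $\int_I(L-s)\,ds\ge|I|^2/2$.

(b) Suppose $I$ lies to the left of both $-L$ and $L-1$. Then $\Gamma^2/k'\lesssim(4+w)^{-2}$, so $\int_I\Gamma^2/k'\lesssim1$. The Cauchy–Schwarz inequality gives (2.7).

(c) Suppose $I$ lies to the left of $L-1$ and inside $[-L,0]$ or $[0,L]$. On $I$ we have $k'\gtrsim\Gamma^2$, and $\Gamma$ is monotone with $\Gamma\le4|\Gamma'|$. Hence

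$$\Big(\int_I\Gamma\Big)^2=2\int_I\Gamma(s)\int_{\{t\in I:\,\Gamma(t)\le\Gamma(s)\}}\Gamma(t)\,dt\,ds\le8\int_I\Gamma^2\lesssim\int_Ik'.$$

This proves (2.7) and (2.6).

*Step 4: conclusion.* If $u_+=L$, then $\Delta$ is even, and (2.6) applied to $G(-u)$ extends (2.6) to all real $u$. So (2.6) always holds at every $u_i$. Dividing (2.6) by $u^2$ and letting $u\to-\infty$ gives $(h')^2\lesssim\kappa^2k(u_+)$. By (2.5),

$$(h')^2m+\sum_i(G(u_i)-h(u_i))^2\le C\kappa^2D.$$

Since $\mathcal D(h^2)=(h')^2m$, the triangle inequality in $\mathbb R^{N+1}$ gives

$$\Big[\sum_\pm N_\pm G(u_\pm)^2\Big]^{1/2}=\Big[(h')^2m+\sum_ih(u_i)^2\Big]^{1/2}\le\Big[\sum_iG(u_i)^2\Big]^{1/2}+(C\kappa^2D)^{1/2}.$$

The Cauchy–Schwarz inequality completes the proof. □

We now apply these lemmas to the sample sum. Put

$$W=\lambda(S_n-n\mu-n\varepsilon),\qquad \alpha_n=\binom Nnp^nq^{N-n},\qquad \psi(x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-x(1-\cos s)}\,ds.$$

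Thus $\psi(x)=e^{-x}I_0(x)$, where $I_0$ is the modified Bessel function.

**Theorem 2.8** *For every population in $\mathcal P$ and $0<\varepsilon<\varepsilon_{\max}$,*

$$E[e^W]\le\frac{\psi(V_0)}{\alpha_n}\,e^{-\Lambda}, \tag{2.8}$$

$$P[W\ge y]\le\big(1+C\min\{1,\sqrt\chi\}\big)\,B\,e^{-y}\qquad\text{for all real }y. \tag{2.9}$$

*Proof.* Under a measure $Q$, let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables with means $\varphi'(u_i)$. Let $A$ be the event $\sum\xi_i=n$. On $A$ we identify $\xi$ with a sample, so that $S_n=\sum x_i\xi_i$. By (2.1), on $A$ we have $\sum u_i\xi_i=W+\sum_\pm N_\pm r_\pm u_\pm$. Therefore

$$Q(\xi)=\exp\Big[\sum_iu_i\xi_i-\sum_i\varphi(u_i)\Big]=p^nq^{N-n}e^{\Lambda+D+W}.$$

Each sample has $P$-probability $p^nq^{N-n}/\alpha_n$. Hence, for every function $F$,

$$E[F(W)]=\alpha_n^{-1}e^{-\Lambda-D}\,E_Q\big[F(W)e^{-W};A\big]. \tag{2.10}$$

Let $\Phi(s,\tau)=E_Q\exp\big[\mathrm i\sum_i\xi_i(s+\tau(u_i-u_-))\big]$. From $|1-r+re^{\mathrm iy}|^2=1-4r(1-r)\sin^2(y/2)$ we get

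$$|\Phi(s,\tau)|\le\exp\Big[-\frac12\sum_iG(u_i)^2\Big],\qquad G(u)=\frac{\sin\big([s+\tau(u-u_-)]/2\big)}{\cosh(u/2)}. \tag{2.11}$$

*Step 1: proof of (2.8).* Let $\bar v=\sum v(u_i)$. Fourier inversion and (2.11) with $\tau=0$ give $Q(A)\le\psi(\bar v)$. If $\bar v\ge V_0$, then $e^{-D}\psi(\bar v)\le\psi(V_0)$, because $\psi$ decreases and $D\ge0$. If $\bar v<V_0$, then (2.4) gives

$$e^{-D}\psi(\bar v)=e^{-D-\bar v}I_0(\bar v)\le e^{-V_0}I_0(V_0)=\psi(V_0).$$

Now apply (2.10) with $F(W)=e^W$.

*Step 2: reduction of (2.9) to an integral.* Put $t=\tau\ell$. The function $G$ in (2.11) satisfies the hypothesis of Lemma 2.7 with

$$\kappa=C\big(\min\{1,|s|+|t|\}+|\tau|+\tau^2\big).$$

Consequently

$$e^{-D}|\Phi(s,\tau)|\le\exp\Big[-\frac{Z}{2+C\kappa^2}\Big],\qquad Z=4V_-\sin^2\frac s2+4V_+\sin^2\frac{s+t}2. \tag{2.12}$$

Let $g(x)=e^{-x}\mathbf 1\{x\ge0\}$. By (2.10),

$$P[W\ge y]=\alpha_n^{-1}e^{-\Lambda-y}\,U,\qquad U=e^{-D}E_Q[g(W-y);A].$$

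We have $Npq\ge1/2$ and $Npq\ge V\ge\chi^{-2}$. So Proposition A.2 gives $\alpha_n^{-1}\le(1+C\min\{1,\chi^2\})\sqrt{2\pi Npq}$. In view of (2.2), it remains to prove

$$U\le\frac{1+C\min\{1,\sqrt\chi\}}{2\pi\ell_1\sqrt{V_+V_-}}. \tag{2.13}$$

Take $\delta>\ell$ and replace $g$ by the majorant $g_\delta$ of Proposition A.5. Its Fourier transform is bounded in modulus by $\int g_\delta=\delta/(1-e^{-\delta})$. On $A$, the variable $W$ differs from $\sum\xi_i(u_i-u_-)$ by a constant. Fourier inversion in both variables, together with (2.12), gives

$$U\le\frac{\delta}{\ell(1-e^{-\delta})}\cdot\frac1{4\pi^2}\int_{|s|\le\pi}\int_{|t|\le2\pi\ell/\delta}\exp\Big[-\frac Z{2+C\kappa^2}\Big]\,dt\,ds. \tag{2.14}$$

By periodicity and the bound $|\sin(x/2)|\ge|x|/\pi$ on $[-\pi,\pi]$, we also have

$$\int_{|s|\le\pi}\int_{|t|\le2\pi}e^{-\theta Z}\,dt\,ds\lesssim\frac1{\theta\sqrt{V_+V_-}}\qquad\text{for all }\theta>0. \tag{2.15}$$

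*Step 3: an absolute constant.* Choose $\delta=1+\ell$. Then $|\tau|\le2\pi$ in (2.14), so $\kappa\lesssim1$. The first factor in (2.14) is $\lesssim(1+\ell)/\ell\lesssim1/\ell_1$. By (2.15), $U\lesssim1/(\ell_1\sqrt{V_+V_-})$. This proves (2.13) unless $\chi$ is below a small absolute constant, which we now assume.

*Step 4: the sharp constant.* Put $\eta=\sqrt\chi$ and choose $\delta=\ell+\eta(1+\ell)$. The function $x/(1-e^{-x})$ has derivative at most 1 and is at least $\max\{1,x\}$ for $x>0$. So the first factor in (2.14) is at most $(1+2\eta)/\ell_1$.

Consider first the rectangle $|s|\le\eta$, $|t|\le\eta\ell_1$. As $\ell_1\le\min\{1,\ell\}$, we have $\kappa\lesssim\eta$ there, and

$$\frac Z{2+C\kappa^2}\ge\frac{1-C\chi}2\big[V_-s^2+V_+(s+t)^2\big].$$

The rectangle therefore contributes at most $(1+C\chi)\,2\pi/\sqrt{V_+V_-}$ to the double integral.

On the whole domain of (2.14) we have $|\tau|\le2\pi/\delta\le2\pi/\eta$, and

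$$2\pi-|t|\ge\frac{2\pi\eta(1+\ell)}{\delta}\ge\eta\max\{1,|\tau|\}.$$

Since $V_\pm\ge V$, we also have $Z\gtrsim V[\sin^2(s/2)+\sin^2(t/2)]$. These facts and $\ell_1^2V=\chi^{-2}$ give two lower bounds for $Z$.

* Outside the rectangle, either $|s|>\eta$ or $\min\{|t|,2\pi-|t|\}\ge\eta\ell_1$. Hence $Z\gtrsim V\eta^2\ell_1^2=1/\chi$.
* On the whole domain, $|\sin(t/2)|\gtrsim|t|(2\pi-|t|)\ge\eta\ell\tau^2$. Hence $Z\gtrsim\tau^4/\chi$.

Finally, $2+C\kappa^2\lesssim1+\tau^4\lesssim\chi^{-2}$. Outside the rectangle we conclude that

$$\frac Z{2+C\kappa^2}\ge\frac c\chi+c\chi^2Z.$$

By (2.15), this region contributes at most $Ce^{-c/\chi}\chi^{-2}/\sqrt{V_+V_-}\lesssim\chi/\sqrt{V_+V_-}$. This proves (2.13). □

The moment generating function can also be maximized exactly. Lee and Kim (2026, Proposition 2) did this for $a=-\infty$ and $b=\infty$ by varying three members at a time, and the second-derivative argument below is theirs. They note that their variations need not preserve the range. We handle the range by comparing two overlapping triples.

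**Theorem 2.9** *Let $\mathcal E$ consist of the populations in $\mathcal P$ of the following forms.*

1. *At most one member lies in the open interval $(a,b)$.*
2. *The variance is $\sigma^2$ and there are exactly two values.*
3. *The variance is $\sigma^2$, there are exactly three values, the middle value occurs once, and one of the values is $a$ or $b$.*

*Up to order, $\mathcal E$ has at most $N+2$ elements. For every $\theta>0$, the maximum of $E[e^{\theta S_n}]$ over $\mathcal P$ is attained in $\mathcal E$.*

*Proof.* The mean determines at most one population of the first form, which is that of Kemperman (1973). The second form is determined by the multiplicity of the larger value.

In the third form, suppose that $b$ occurs $j$ times. With the mean fixed, the variance increases strictly with the middle value, from $j(b-\mu)^2/(N-j)$ to $(j+1)(b-\mu)^2/(N-j-1)$. So $\sigma^2$ determines $j$ and the population. The same argument applies to $a$, and the count follows.

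By scaling we take $\theta=1$. We must maximize the elementary symmetric polynomial $e_n(e^{x_1},\dots,e^{x_N})$ on the compact set $\mathcal P$. Fix a maximizer. The objective is strictly convex in $y$ when two members are moved by $y$ and $-y$. So a maximizer with variance less than $\sigma^2$ has the first form. Assume now that its variance is $\sigma^2$.

Choose three members $t=(t_1,t_2,t_3)$, with sum $\Sigma$. Let $E_j$ be the $j$th elementary symmetric polynomial in the exponentials of the other members. For fixed $\Sigma$ the objective is a constant plus $\sum_jf(t_j)$, where

$$f(x)=E_{n-1}e^x+E_{n-2}e^{\Sigma-x}>0.$$

Put $\Pi(x)=\prod_j(x-t_j)$ and replace the three members by the roots of $\Pi(x)=y$. This preserves their sum and their sum of squares. For small $y$, the sum of $f$ over the roots is

$$\Psi(y)=\frac1{2\pi\mathrm i}\oint\frac{f(x)\Pi'(x)}{\Pi(x)-y}\,dx,\qquad\text{so}\qquad\Psi'(y)=\frac1{2\pi\mathrm i}\oint\frac{f'(x)}{\Pi(x)-y}\,dx.$$

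Thus $\Psi''(0)=f'[t_1,t_1,t_2,t_2,t_3,t_3]>0$, because $f^{(6)}=f$. It follows that the maximizer cannot have three distinct values in $(a,b)$.

It remains to exclude four members $t_1<t_2\le t_3<t_4$. Let $H(t)=\int e^{\langle\nu,t\rangle}d\nu$, where $d\nu$ is the uniform measure of mass $1/2$ on the simplex $\nu_j\ge0$, $\nu_1+\nu_2+\nu_3=1$. The Hermite–Genocchi formula gives

$$\Psi'(0)=f'[t_1,t_2,t_3]=H(t)\,[E_{n-1}-E_{n-2}\Theta(t)],\qquad\Theta(t)=e^\Sigma\frac{H(-t)}{H(t)}.$$

We claim that $\Theta$ increases strictly in $t_1$. We have $\partial_1\ln\Theta=1-m_+-m_-$, where $m_\pm$ is the mean of $\nu_1$ under the density proportional to $e^{\pm\langle\nu,t\rangle}$. With $s=t_1-(t_2+t_3)/2$, the marginal density of $\nu_1$ is proportional to

$$e^{\pm s\nu_1}\int_{|x|\le(1-\nu_1)/2}e^{(t_2-t_3)x}\,dx.$$

The integral decreases strictly in $\nu_1$. So $m_\pm$ is less than the mean of the density proportional to $e^{\pm s\nu_1}$ on $[0,1]$. Those two means add up to 1, which proves the claim.

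For the triple $(t_1,t_2,t_3)$, a small $y>0$ gives real roots and moves $t_1$ up. This variation stays in $\mathcal P$, so $\Psi'(0)\le0$. For the triple $(t_4,t_2,t_3)$, a small $y<0$ gives real roots and moves $t_4$ down, so $\Psi'(0)\ge0$.

If $n=1$, then $E_{n-2}=0$ and the first inequality fails. If $n=N-1$, then $E_{n-1}=0$ and the second fails. Otherwise let $F_j$ be the elementary symmetric polynomials in the exponentials of the remaining $N-4$ members, and put

$$\Upsilon(x)=\frac{F_{n-1}+e^xF_{n-2}}{F_{n-2}+e^xF_{n-3}}.$$

This function is nondecreasing, by Newton's inequality $F_{n-2}^2\ge F_{n-1}F_{n-3}$. The two inequalities for $\Psi'(0)$ now give

$$\Theta(t_4,t_2,t_3)\le\Upsilon(t_1)\le\Upsilon(t_4)\le\Theta(t_1,t_2,t_3),$$

which contradicts the claim. □

### 2.2 Main Result

**Theorem 2.10** *There is an absolute constant $C$ such that, for every population in $\mathcal P$, every $1\le n\le N-1$ and every $0<\varepsilon<\varepsilon_{\max}$,*

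$$R_n(\varepsilon)\le\inf_{\theta>0}\max_{\mathcal E}E\big[e^{\theta(S_n-n\mu-n\varepsilon)}\big]\le\frac{\psi\big(Npq(1-\rho^2)\big)}{\binom Nnp^nq^{N-n}}\,e^{-\Lambda}\le\frac{4\,e^{-\Lambda}}{3\sqrt{1-\rho^2}}, \tag{2.16}$$

*and*

$$P_n(\varepsilon)\le\big(1+C\min\{1,\sqrt\chi\}\big)B,\qquad R_n(\varepsilon)\le e\,\big(1+C\min\{1,\sqrt\chi\}\big)B. \tag{2.17}$$

*Proof.* The first inequality in (2.16) follows from Proposition A.1 and Theorem 2.9. For the second, take $\theta=\lambda$ and use (2.8). For the third, Propositions A.2 and A.4 give

$$\frac{\psi(V_0)}{\alpha_n}\le0.47\sqrt{\frac{8Npq}{V_0}}<\frac4{3\sqrt{1-\rho^2}}.$$

The bound on $P_n(\varepsilon)$ is (2.9) with $y=0$. Finally, Proposition A.1 with $f(x)=(1+\lambda n(x-\varepsilon))_+$ gives

$$R_n(\varepsilon)\le E(1+W)_+=\int_{-1}^\infty P[W\ge y]\,dy,$$

and we apply (2.9) again. □

By Theorem 2.9, the first bound in (2.16) is the best that the Cramér–Chernoff method can give from any bound on the moment generating function valid throughout $\mathcal P$. The next theorem gives lower bounds for the probability itself.

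**Theorem 2.11** *Let $0<\varepsilon<\varepsilon_{\max}$, and put*

$$\zeta=(N_+-\lfloor N_+\rfloor)+(\lceil N_+r_+\rceil-N_+r_+)\in[0,2).$$

*There is a population in $\mathcal P$, with at most two values, for which*

$$P_n(\varepsilon)\ge(1-C\chi)\,\omega^{-\zeta}B. \tag{2.18}$$

*If $\zeta=0$, this population also satisfies $P_n(\varepsilon)\ge cB/(1+\chi)$.*

*Proof.* Put $K=\lfloor N_+\rfloor$ and $j_0=\lceil N_+r_+\rceil$. Take $K$ members equal to $\mu+\beta$ and $N-K$ members equal to $\mu-K\beta/(N-K)$. Since $K\le N_+$, the second value is at least $\mu+\beta_-\ge a$, and the variance $K\beta^2/(N-K)$ is at most $\sigma^2$. So the population belongs to $\mathcal P$.

Let $Y$ count the sampled members of the first kind. By (2.1), $Y\ge j_0$ implies $S_n-n\mu\ge n\varepsilon$. In the notation of the Appendix, for $j=j_0+i$ with $i\ge0$,

$$P[Y=j]=\alpha_n^{-1}e^{-F(j,K)}A_i,\qquad A_i=\operatorname{bin}(j;K,r_+)\operatorname{bin}(n-j;N-K,r_-),$$

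where

$$F(j,K)=j\ln\frac{r_+}p+(K-j)\ln\frac{1-r_+}q+(n-j)\ln\frac{r_-}p+(N-K-n+j)\ln\frac{1-r_-}q.$$

The function $F$ is affine, with $F(N_+r_+,N_+)=\Lambda$, $\partial_jF=\ell$ and $-\ell<\partial_KF<0$. Hence $F(j,K)\le\Lambda+(i+\zeta)\ell$. By Proposition A.2,

$$P_n(\varepsilon)\ge\sqrt{2\pi Npq}\;e^{-\Lambda}\omega^{-\zeta}\sum_{i\ge0}e^{-i\ell}A_i. \tag{2.19}$$

In the two factors of $A_i$, the arguments are within $i+2$ of the means, and the variances are within $1/4$ of $V_\pm$. Apply Proposition A.3 and the bound $e^{-x^2/2}\ge1-|x|$. We obtain absolute constants $C_1$ and $V_1\ge4C_1^2$ such that, if $V\ge V_1$,

$$A_i\ge\frac{1-C_1(1+i)/\sqrt V}{2\pi\sqrt{V_+V_-}}\qquad\text{for all }i\ge0. \tag{2.20}$$

Now $\sum e^{-i\ell}=1/\ell_1$ and $\sum(1+i)e^{-i\ell}=1/\ell_1^2$. So (2.19), (2.20) and (2.2) give (2.18). If $V<V_1$, then $\chi>V_1^{-1/2}$, and (2.18) is trivial once $C$ is large enough.

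Suppose that $\zeta=0$. By (2.19) and (2.2), it suffices to show that

$$\sum_{i\ge0}e^{-i\ell}A_i\gtrsim\frac{\min\{\sqrt V,1/\ell_1\}}{\sqrt{V_+V_-}}.$$

If $V\ge V_1$, sum (2.20) with the weights $e^{-i\ell}$ over $1+i\le\sqrt V/(2C_1)$. If $V<V_1$, keep only the term $i=0$. Both binomial probabilities are then evaluated at their integer means, so Proposition A.2 gives $A_0\ge1/(8\sqrt{V_+V_-})$. □

**Corollary 2.12** *For $0<\varepsilon<\varepsilon_{\max}$, let $\bar P$ and $\bar R$ be the suprema of $P_n(\varepsilon)$ and $R_n(\varepsilon)$ over $\mathcal P$.*

*(a) If the extremal table has integer entries, then*

$$\frac{cB}{1+\chi}\le\bar P\le\bar R\le\frac{CB}{1+\chi}.$$

*(b) Along any sequence of parameters with $\chi\to0$ and $\omega^\zeta\to1$,*

$$\bar P=(1+o(1))B\qquad\text{and}\qquad(1-o(1))B\le\bar R\le(e+o(1))B.$$

*This holds in particular if $z\to\infty$ and $\varepsilon(b-a)/(q\sigma^2)\to0$.*

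*(c) Let $N\to\infty$ with $a,b,\mu,\sigma,p,\varepsilon$ fixed. Then $\Lambda/N$ is constant, and both $\bar P$ and $\bar R$ are of exact order $N^{-1/2}e^{-\Lambda}$.*

*Proof.* Combine Theorems 2.10 and 2.11. For (a), note that $B/\chi=e^{-\Lambda}/\sqrt{2\pi(1-\rho^2)}$. In the special case of (b), the bound $|\beta_\pm|\le b-a$ shows that $r_\pm/p\to1$ and $(1-r_\pm)/q\to1$. Hence $\omega\to1$ and $\chi\to0$. In (c), $\omega$ and $\rho$ do not depend on $N$, and $z=\rho\sqrt N$. □

**Corollary 2.13** *If $a$ and $b$ are finite and $0<\varepsilon<\varepsilon_{\max}$, then*

$$\Lambda\ge\int_0^{n\varepsilon}\frac{n\varepsilon-x}{nq\sigma^2+(b-a)x}\,dx.$$

*In particular, $\Lambda$ is strictly larger than the exponent in (1.4) whenever $\sigma\le\sigma_J$.*

*Proof.* Put $d=\beta_+-\beta_-\le b-a$. Consider the tables with entries

$$(c_1,c_2,c_3,c_4)(y)=(N_+p+y,\ N_+q-y,\ N_-p-y,\ N_-q+y).$$

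The extremal table occurs at $y=n\varepsilon/d$. The function $\Lambda(y)=\sum c_j(y)\ln[c_j(y)/c_j(0)]$ satisfies $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''=1/w$, where $w=(\sum1/c_j)^{-1}$. We have $w(0)=nq\sigma^2/d^2$ and $|w'|\le w^2\sum c_j^{-2}\le1$. Thus

$$\Lambda\ge\int_0^{n\varepsilon/d}\frac{n\varepsilon/d-y}{w(0)+y}\,dy=\int_0^{n\varepsilon}\frac{n\varepsilon-x}{nq\sigma^2+xd}\,dx.$$

The last assertion follows from $q<1-g_n$. □

*Remark 2.14* The closed-form bounds in (2.16) have a prefactor that can exceed 1, so they can be weaker than (1.4) when $\varepsilon$ is very small. A two-sided inequality follows by applying Theorem 2.10 to the populations $(x_i)$ and $(-x_i)$ and adding the two bounds.

## 3. An Application

Becnel et al. (2013) consider $N=4000$ heights between 60 and 78 inches, recorded in whole inches, so that $\sigma_J^2=30$. We assume only that the heights lie in this range and that the population variance is at most 30.

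If $\mu$ is unknown, we may use the class with $a=-\infty$ and $b=\mu+18$, for which the bounds do not depend on $\mu$. For $n=100$ and $\varepsilon=2$, Definition 2.3 gives

$$\beta=18,\qquad N_+\approx338.98,\qquad r_+=0.055,\qquad r_-=1/45,\qquad\Lambda\approx5.290.$$

If it is known that $\mu\ge69$, we may take $b=\mu+9$ instead. The table compares (1.4) with the middle bound in (2.16), whose prefactor is less than 1.01 in each row. All bounds are one-sided bounds on $R_n(\varepsilon)$.

| $n$ | $\varepsilon$ | $b-\mu$ | $\beta$ | Exponent in (1.4) | $\Lambda$ | Bound (1.4) | Bound (2.16) |
|---|---|---|---|---|---|---|---|
| 100 | 2 | 18 | 18 | 5.05 | 5.29 | 0.0064 | 0.0051 |
| 100 | 2 | 9 | 9 | 5.05 | 6.23 | 0.0064 | 0.0020 |
| 2000 | 0.4 | 18 | $\sqrt{30}$ | 9.28 | 10.68 | $9.4\times10^{-5}$ | $2.4\times10^{-5}$ |

In the last row $\beta=\beta_*$, so that bound holds for every population of size 4000 with variance at most 30, whatever its range. The leading term of (2.17) in that row is $B\approx2.3\times10^{-6}$. This shows the size of the missing factor, but it is not a certified numerical bound, because $C$ has not been computed.

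## Appendix

This appendix states the known results used in the proofs.

### 1. Martingales

The sequence $(S_k-k\mu)/k$, $1\le k\le N$, is a reverse martingale (Serfling, 1974). Jensen's inequality and Doob's maximal inequality therefore give the following.

**Proposition A.1** *If $f\ge0$ is convex and $f\ge1$ on $[\varepsilon,\infty)$, then $R_n(\varepsilon)\le E\,f\big((S_n-n\mu)/n\big)$.*

### 2. Binomial Probabilities

For an integer $m\ge1$ and $0<r<1$, write $\operatorname{bin}(j;m,r)=\binom mjr^j(1-r)^{m-j}$ and $s^2=mr(1-r)$. We set $\operatorname{bin}(j;m,r)=0$ for integers $j$ outside $[0,m]$.

**Proposition A.2** (Robbins, 1955; MacWilliams & Sloane, 1977, Chapter 10, Lemma 7) *If $mr$ is an integer, then*

$$\max\Big\{\frac1{\sqrt8\,s},\ \frac{e^{-1/(12s^2)}}{\sqrt{2\pi}\,s}\Big\}\le\operatorname{bin}(mr;m,r)\le\frac1{\sqrt{2\pi}\,s}.$$

**Proposition A.3** (local limit theorem; see Pitman, 1997) *There is an absolute constant $C$ such that, for every integer $j$,*

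$$\Big|\operatorname{bin}(j;m,r)-\frac{e^{-(j-mr)^2/(2s^2)}}{\sqrt{2\pi}\,s}\Big|\le\frac C{s^2}.$$

**Proposition A.4** (Baillon, Cominetti & Vaisman, 2016) *We have $\max_{x>0}\sqrt x\,e^{-x}I_0(x)=0.4688\ldots<0.47$.*

### 3. A Band-Limited Majorant

**Proposition A.5** (Graham & Vaaler, 1981; see also Korevaar, 2004, Chapter III) *For every $\delta>0$ there is a continuous integrable function $g_\delta$ on $\mathbb R$ such that*

$$g_\delta(x)\ge e^{-x}\mathbf 1\{x\ge0\},\qquad\int g_\delta(x)\,dx=\frac\delta{1-e^{-\delta}},$$

*and $\int g_\delta(x)e^{-\mathrm i\tau x}\,dx=0$ for $|\tau|\ge2\pi/\delta$.*

Here $g_\delta(x)=M(x/\delta)$, where $M$ is the Graham–Vaaler majorant of $e^{-\delta x}\mathbf 1\{x\ge0\}$. It has exponential type $2\pi$ and integral $1/(1-e^{-\delta})$.
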